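# Statistical Accuracy of Majorization-Minimization Iterates for the Fused Lasso: Exact Rates and a log log n Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we treat each iterate of the majorization-minimization (MM) algorithm of Yu, Won, Lee, Lim and Yoon as an estimator, and determine its worst-case risk for the one-dimensional fused lasso signal approximator. For signals of bounded variation in Gaussian noise, with regularization parameter $n^{1/3}$ and perturbation $1/n$, the risk of the $r$th iterate has exact order $n^{-\frac23\{1-(3/4)^r\}}$, uniformly in $n$ and $r$. Hence $\log_{4/3}\log n+O(1)$ tridiagonal solves are necessary and sufficient for the minimax rate. We also show that this doubly exponential progress depends on the initial value and the penalty structure. A constant initial value requires $\Omega(\log n)$ iterations, and the two-dimensional lattice with its usual tuning requires $\Omega(\log n/\log\log n)$.

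**keywords:** early stopping; fused lasso; iteratively reweighted least squares; majorization-minimization algorithm; minimax rate.

## 1 Introduction

Estimators based on $\ell_1$-regularization are usually analyzed as exact minimizers, although they are often computed by a short run of an iterative algorithm. We study the output of such a run for the fused lasso (Tibshirani et al., 2005). Suppose that
$$y=\theta+\xi,\qquad \xi\sim N(0,I_n),\qquad n\ge2 .$$
The standard *fused lasso signal approximator* (FLSA), with the fusion penalty alone, minimizes
$$f(\beta)=\tfrac12\|y-\beta\|_2^2+\lambda\,\mathrm{TV}(\beta),\qquad \mathrm{TV}(\beta)=\|D\beta\|_1,\tag{1}$$
where $(D\beta)_j=\beta_{j+1}-\beta_j$ for the edges $j=1,\dots,n-1$.

Following Hunter and Li (2005), Yu et al. (2013) replace $|z|$ in the penalty by $p_\epsilon(z)=|z|-\epsilon\log(1+|z|/\epsilon)$. They minimize the resulting objective $f_\epsilon$ by a majorization-minimization (MM) algorithm. For problem (1), their algorithm and initial value are
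$$\beta^{(0)}=y,\qquad \eta^{(r)}=|D\beta^{(r)}|+\epsilon,\qquad \beta^{(r+1)}=\big(I+\lambda D^T\mathrm{diag}(\eta^{(r)})^{-1}D\big)^{-1}y.\tag{2}$$
They analyze its convergence as $r\to\infty$, and report small iteration counts in a range of fused lasso problems.

We ask how well $\beta^{(r)}$ estimates $\theta$ for a given $r$. Write
$$R_r(\theta)=n^{-1}\mathbb E\|\beta^{(r)}-\theta\|_2^2 .$$
With $\lambda=n^{1/3}$, the minimizer of (1) attains the minimax rate $n^{-2/3}$ over $\{\mathrm{TV}(\theta)\le1\}$. For this $\lambda$ and $\epsilon=1/n$, we prove that
$$\sup_{\mathrm{TV}(\theta)\le1}R_r(\theta)\asymp n^{-\frac23\{1-(3/4)^r\}},\tag{3}$$
with constants independent of $n$ and $r$. Up to these constants, each iteration raises the ratio of the risk to the minimax risk to the power $3/4$. The minimax rate is therefore reached, with no logarithmic loss, after $\log_{4/3}\log n+O(1)$ iterations, and no sooner.

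The choice $\epsilon=1/n$ is the largest possible in order. For every smaller $\epsilon$, the lower bound in (3) remains true, and the upper bound holds with an additional term of order $n^{-2/3}\log\log n$.

The remaining sections proceed as follows. Section 2 reviews related results. Section 3 proves matching upper and lower bounds on the risk. Section 4 examines a different initial value and a different penalty structure, and Section 5 concludes. The proofs of the lemmas and propositions are in Appendix A.

## 2 Review of the existing results

Related work falls into two groups, according to whether it bounds statistical error or optimization error.

### 2.1 Statistical error

**Exact minimizers.** Over signals of bounded variation, the minimax rate is $n^{-2/3}$, whereas linear smoothers cannot improve on $n^{-1/2}$ (Donoho and Johnstone, 1998). Total variation penalization attains the former rate (Mammen and van de Geer, 1997; Tibshirani, 2014). Hütter and Rigollet (2016) treat lattices. These analyses use the optimality of the estimator, which an early iterate lacks.

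**Finite-step estimators.** A few Newton steps from a consistent initial estimator suffice in smooth parametric problems (Robinson, 1988). Fan and Li (2001) propose a one-step version of the local quadratic approximation underlying (2), also from a good initial estimator. Zou and Li (2008) and Fan, Xue and Zou (2014) prove oracle properties after one or two steps, each of which solves a weighted lasso problem. In (2), the initial value is inconsistent and each step solves only a linear system. Polzehl and Spokoiny (2000) iterate data-dependent local averages over a prescribed increasing sequence of neighborhoods. We find that (2) generates its own sequence of bandwidths.

### 2.2 Optimization error

Algorithm (2) is a form of iteratively reweighted least squares, and is known in imaging as lagged diffusivity (Vogel and Oman, 1996). For closely related perturbations, Chan and Mulet (1999) prove linear convergence, and Beck (2015) proves an $O(1/r)$ bound. The constants deteriorate as $\epsilon\to0$. Daubechies et al. (2010) and Kümmerle et al. (2021) obtain linear rates for sparse recovery under a null space property. Ene and Vladu (2019) obtain polynomial iteration bounds for a modified reweighting rule.

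In our problem the squared error must fall from order $1$ to order $n^{-2/3}$. Even a linear rate with a universal contraction factor would thus guarantee only $O(\log n)$ iterations. To our knowledge, the risk of the iterates (2) has not been determined before.

### 2.3 Summary of the rates

Table 1 compares the known rates with those proved below.

**Table 1:** Worst-case risk over $\mathrm{TV}(\theta)\le1$, with $\lambda=n^{1/3}$ and $\epsilon=1/n$.

| Estimator | Order of the risk |
|---|---|
| Best linear smoother | $n^{-1/2}$ |
| Exact FLSA | $n^{-2/3}$ |
| MM, $r=1,2,3$ | $n^{-1/6},\ n^{-7/24},\ n^{-37/96}$ |
| MM, general $r$ (Corollary 1) | $n^{-\frac23\{1-(3/4)^r\}}$ |
| MM from a constant vector (Proposition 2) | at least $n^{-\frac23\{1-1/(r+1)\}}$ |

## 3 Risk of the MM iterates

Throughout this section $1\le\lambda\le\sqrt n$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Absolute values, quotients, powers and inequalities of vectors are entrywise. Put
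$$\Lambda_r=\lambda^{(3/4)^r},\qquad \mu_r=\lambda/\Lambda_r,\qquad r^*=\min\{r\ge0:\Lambda_r\le2\},$$
so that $\mu_0=1$ and $\mu_{r+1}^4=\lambda\mu_r^3$. For example, $r^*=7$ when $n=10^6$ and $\lambda=n^{1/3}$.

Informally, $\mu_r^2$ is the bandwidth of the $r$th iterate. Noise smoothed at bandwidth $h$ has differences of order $h^{-3/2}$, and using these as $\eta$ in (2) gives the new bandwidth $\lambda^{1/2}h^{3/4}$. A proof must deal with the dependence of the weights on the noise. It must also show that the bias does not accumulate over an unbounded number of iterations.

### 3.1 The MM step as a smoother

Let $K=\{D^Tv:\|v\|_\infty\le1\}$. This is the set of vectors that sum to zero and whose partial sums lie in $[-1,1]$. Note that $|\langle k,x\rangle|\le\mathrm{TV}(x)$ for $k\in K$. To localize near a point $a\in\{1,\dots,n\}$, we use the weight
$$\omega_j=e^{-\alpha|j-a|},\qquad \alpha=1/(2\lambda^2),$$
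on both vertices and edges. It satisfies $\sum_j\omega_j^{1/8}\le C\lambda^2$.

For a positive vector $\eta\in\mathbb R^{n-1}$, define
$$W=\mathrm{diag}(\eta)/\lambda,\quad L=DD^T,\quad G=(L+W)^{-1},\quad P=GW,\quad A=(I+D^TW^{-1}D)^{-1}.$$
The following facts are versions of the classical discrete maximum principle and Green's function estimates.

**Proposition 1.**

*(i) $G$ and $P$ have nonnegative entries, $P\mathbf 1\le\mathbf 1$, $I-A=D^TGD$, and $DA=P^TD$.*

*(ii) If $k\in K$, then $Ak\in K$ and $|DAk|\le2\eta/\lambda$. If $|Dx|\le\eta$, then $(I-A)x\in\lambda K$.*

*(iii) If $J$ is an interval of edges containing $j$, then $G_{jj}\le|J|+\lambda/\sum_{i\in J}\eta_i$.*

*(iv) If $\eta\ge\lambda^{-3}$, then $G_{jj}\le4\lambda^2$, $G_{ij}\le e^{-\alpha|i-j|}G_{jj}$, $P\omega\le2\omega$, and $P\omega^{-1/4}\le4\omega^{-1/4}$.*

*Proof.* Given in Appendix A.1. ∎

We write $A_r,G_r,P_r$ for these matrices when $\eta=\eta^{(r)}$. Define the dual variables by $u^{(0)}=0$ and $u^{(r+1)}=D\beta^{(r+1)}/\eta^{(r)}$. Part (i) gives
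$$u^{(r+1)}=\lambda^{-1}G_rDy,\qquad y-\beta^{(r)}=\lambda D^Tu^{(r)},\qquad \lambda u_j^{(r)}=\sum_{i\le j}(\beta_i^{(r)}-y_i).\tag{4}$$
Substituting $Dy=D\beta^{(r)}+\lambda Lu^{(r)}$ and $G_rL=I-P_r$ into the first identity yields
$$u^{(r+1)}=P_r\big(D\beta^{(r)}/\eta^{(r)}\big)+(I-P_r)u^{(r)}.\tag{5}$$

Proposition 1 holds for all weights, including those that depend on the noise. To exploit this, we split the noise into a slowly varying part and a part with small partial sums. The idea comes from the taut string (Mammen and van de Geer, 1997; Davies and Kovac, 2001; Lifshits and Setterqvist, 2015).

**Lemma 1.** *For $1\le\mu\le\lambda$, there is a decomposition $\xi=g+k$ with $k\in(\mu/4)K$ such that, for every $a$,*
$$\mathbb E\|g\|_2^2\le\frac{Cn}{\mu^2},\qquad \mathbb E\,\mathrm{TV}(g)\le\frac{Cn}{\mu^3},\qquad \Big\{\mathbb E\Big(\sum_j\omega_j^{1/4}|Dg|_j\Big)^4\Big\}^{1/4}\le\frac{C\lambda^2}{\mu^3}.$$

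*Proof.* Given in Appendix A.2. ∎

### 3.2 Upper bound

We first bound the variation of the iterates from above.

**Lemma 2.** *If $0<\epsilon\le\lambda^{-3}$, then $\mathbb E\sum_j\eta_j^{(r)}\le C\{\mathrm{TV}(\theta)+n\mu_r^{-3}\}$ for all $r$. If $\epsilon=\lambda^{-3}$, then also*
$$\mathbb E\sum_j\omega_j\eta_j^{(r)}\le C\Big\{\sum_j\omega_j|D\theta|_j+\lambda^2\mu_r^{-3}\Big\}.$$

*Proof.* Given in Appendix A.3. ∎

Conversely, where the signal is nearly flat, the noise keeps the $r$th iterate rough at scale $\mu_r^2$. We need this for both the upper and the lower bound. Let $\mathrm{TV}_I$ denote the variation within an interval $I$ of vertices.

**Lemma 3.** *There are universal constants $\kappa,\Lambda_*\ge1$ with the following property. Suppose that either*

*(a) $\epsilon>0$, $\Lambda_r\ge\Lambda_*$, and $h=h_r:=\lceil\kappa\mu_r^2\rceil$; or*

*(b) $0<\epsilon\le\lambda$, $r\ge0$, and $h=\lceil2\sqrt{\lambda/\epsilon}\,\rceil$.*

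*Let $I$ be an interval of $11h$ vertices with $\mathrm{TV}_I(\theta)\le1/(22\sqrt h)$. Then there is an event $\mathcal E_I$ of probability at least $c$, determined by $(\xi_i)_{i\in I}$, on which*
$$\min_{t\in\mathbb R}\sum_{i\in I}(\beta_i^{(r)}-t)^2\ge\frac1{11},\qquad\text{and hence}\qquad \mathrm{TV}_I(\beta^{(r)})\ge\frac1{11\sqrt h}.\tag{6}$$

*Proof.* Given in Appendix A.4. ∎

The next lemma controls the bias through the residual sum of squares. Let
$$\Phi_r=\tfrac12\|y-\beta^{(r)}\|_2^2-\tfrac12\|\xi\|_2^2,\qquad \Delta=\lambda^{-2}+\lambda\,\mathrm{TV}(\theta)/n .$$
In the proof of part (i), each location has its own switching time. Before that time, the noise keeps the weights large and the dual variables bounded. After it, a localized form of the MM descent property applies.

**Lemma 4.** *For all $r\ge0$:*

*(i) if $\epsilon=\lambda^{-3}$, then $\mathbb E\Phi_r\le Cn\Delta$;*

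*(ii) if $0<\epsilon\le\lambda^{-3}$, then $\mathbb E\Phi_r\le C\{1+\min(r,r^*)\}n\Delta$.*

*Proof.* Given in Appendix A.5. ∎

These lemmas combine to give the risk bound.

**Theorem 1.** *Let $\theta\in\mathbb R^n$ and $r\ge0$.*

*(i) If $\epsilon=\lambda^{-3}$, then $R_r(\theta)\le C\big\{\lambda^{-2+2(3/4)^r}+\lambda\,\mathrm{TV}(\theta)/n\big\}$.*

*(ii) If $0<\epsilon\le\lambda^{-3}$, then $R_r(\theta)\le C\lambda^{-2+2(3/4)^r}+C\{1+\min(r,r^*)\}\Delta$.*

*Proof.* Let $e=\beta^{(r)}-\theta$, so that $\Phi_r=\frac12\|e\|_2^2-\langle\xi,e\rangle$. Lemma 1 with $\mu=\mu_r$ gives
$$\langle\xi,e\rangle\le\|g\|_2^2+\tfrac14\|e\|_2^2+\tfrac14\mu_r\mathrm{TV}(e).$$
Therefore
$$\|e\|_2^2\le4\Phi_r+4\|g\|_2^2+\mu_r\{\mathrm{TV}(\beta^{(r)})+\mathrm{TV}(\theta)\}.$$
By Lemmas 1 and 2, the terms after $4\Phi_r$ have expectation at most $C\{n\mu_r^{-2}+\lambda\mathrm{TV}(\theta)\}$. Lemma 4 bounds $\mathbb E\Phi_r$, and $\lambda^{-2}\le\mu_r^{-2}=\lambda^{-2+2(3/4)^r}$. ∎

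### 3.3 Lower bound

We use two elementary facts. The first is the usual minimax bound: every estimator $\hat\theta$ satisfies
$$\sup_{\mathrm{TV}(\theta)\le n/\lambda^3}n^{-1}\mathbb E\|\hat\theta-\theta\|_2^2\ge c\lambda^{-2}.\tag{7}$$
To see this, take $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell=\lfloor\lambda^2\rfloor$. Let $\theta$ equal $\pm1/(4\lambda)$ on each block, with independent uniform signs, and zero on the remaining vertices. Then $\mathrm{TV}(\theta)\le n/\lambda^3$. On each block the signal has norm at most $1/4$, so the block mean of $\hat\theta$ fails to have the correct sign with probability at least $c$. Each failure costs at least $1/32$ in squared error.

For the second fact, let $1\le b\le n/2$ be an integer. Let $\theta^b$ equal $1/4$ on $\{1,\dots,b\}$, $-1/4$ on $\{b+1,\dots,2b\}$, and zero elsewhere. Then $\mathrm{TV}(\theta^b)\le1$ and $\|\theta^b\|_2^2=b/8$. Moreover $\theta^b=D^Tv$, where $|v|\le b/4$ and $v_j=0$ for $j\ge2b$. Hence
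$$\sum_{j<2b}|D\beta|_j\le\frac14\quad\Longrightarrow\quad\langle\beta,\theta^b\rangle\le\frac b{16}\quad\Longrightarrow\quad\|\beta-\theta^b\|_2^2\ge\frac b{32}.\tag{8}$$

**Theorem 2.**

*(i) If $0<\epsilon\le\lambda$ and $r\ge0$, then*
$$\sup_{\mathrm{TV}(\theta)\le n/\lambda^3}R_r(\theta)\ge c\big\{\lambda^{-2+2(3/4)^r}+\sqrt{\epsilon/\lambda}\big\}.$$

*(ii) If $\epsilon=\lambda^{-3}$ and $r\ge5$, then $\sup_{\mathrm{TV}(\theta)\le1}R_r(\theta)\ge c\lambda/n$.*

*Proof.* For (i), it suffices to obtain the lower bound $c/h$ for each of the two values of $h$ in Lemma 3. Suppose that $11h\le n$ and, for the first value, that $\Lambda_r\ge\Lambda_*$. Applying Lemma 3 with $\theta=0$ to $\lfloor n/(11h)\rfloor$ disjoint intervals gives $R_r(0)\ge c/h$. If either condition fails, then $1/h\le C\lambda^{-2}$, and (7) applies.

For (ii), we may assume that $\lambda$ exceeds a large constant, since (7) with $n^{1/3}$ in place of $\lambda$ covers the other case. Take $\theta=\theta^b$ and $a=b=\lfloor c_1\lambda\rfloor$, where $c_1$ is small. Apply Lemma 1 with $\mu=b$. Since $\theta+k\in(b/2)K$, Proposition 1 gives
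$$|D\beta^{(r)}|\le P_{r-1}^T|Dg|+(b/\lambda)\eta^{(r-1)}.$$
We have $\omega_j\ge e^{-1/2}$ for $j<2b$, and $\mu_{r-1}^3\ge\mu_4^3\ge\lambda^2$. Multiply by $\omega$ and sum, using $P_{r-1}\omega\le2\omega$ and Lemmas 1 and 2. This gives
$$\mathbb E\sum_{j<2b}|D\beta^{(r)}|_j\le C\lambda^2b^{-3}+Cb/\lambda\le\tfrac18$$
for $c_1$ small and $\lambda$ large. Markov's inequality and (8) yield $R_r(\theta)\ge b/(64n)$. ∎

Part (i) shows that the rate $\lambda^{-2}$ requires $\epsilon=O(\lambda^{-3})$, however long the algorithm runs. For $\epsilon=\lambda^{-3}$ the two theorems match.

**Corollary 1.** *Let $\epsilon=\lambda^{-3}$, $\rho_r=1-(3/4)^r$, and $\mathcal R_r=\sup_{\mathrm{TV}(\theta)\le1}R_r(\theta)$. The following hold with universal constants.*

*(i) If $\lambda=n^{1/3}$, then $\mathcal R_r\asymp n^{-2\rho_r/3}$ for all $r\ge0$.*

*(ii) If $r\ge5$, then the infimum of $\mathcal R_r$ over $n^{1/3}\le\lambda\le n^{1/2}$ has order $n^{-2\rho_r/(2\rho_r+1)}$.*

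*In both cases, the risk is $O(n^{-2/3})$ along a sequence $r=r(n)$ if and only if $r(n)\ge\log_{4/3}\log n-O(1)$.*

*Proof.* Part (i) follows from Theorems 1(i) and 2(i). In the range of (ii) we have $n/\lambda^3\le1$, so the two theorems give $\mathcal R_r\asymp\lambda^{-2\rho_r}+\lambda/n$. These terms balance at $\lambda=n^{1/(2\rho_r+1)}$. In both cases, the exponent falls short of $2/3$ by a quantity of order $(3/4)^r$. The minimax rate is thus attained exactly when $(3/4)^r\log n$ is bounded. ∎

Theorem 1(i) also applies with $r=3$ and $\lambda=n^{32/69}$, and gives $\mathcal R_3\le Cn^{-37/69}$. With this tuning, three MM steps already have a better rate than every linear smoother.

## 4 Effects of the initial value and the penalty structure

### 4.1 Standard FLSA with a constant initial value

One might start (2) at zero, or at the FLSA solution for a very large $\lambda$. Both are constant vectors. The first step then smooths out narrow features, which are restored only slowly.

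**Proposition 2.** *Let $\lambda=n^{1/3}$ and $\epsilon=1/n$, and replace $\beta^{(0)}$ in (2) by a constant vector. Then, for all $r\ge1$,*
$$\sup_{\mathrm{TV}(\theta)\le1}R_r(\theta)\ge c\,n^{-\frac23\{1-1/(r+1)\}}.$$

*Proof.* Given in Appendix A.6. ∎

The minimax rate now requires $\Omega(\log n)$ iterations, exponentially more than with the initial value of Yu et al. (2013).

### 4.2 Two-dimensional FLSA

For image denoising, $D$ is the edge-vertex incidence matrix of a square lattice with $n$ vertices. With $\lambda$ a suitable multiple of $\log n$, the exact minimizer has mean squared error $O(\{1+\mathrm{TV}(\theta)\}n^{-1}\log^2n)$ with high probability (Hütter and Rigollet, 2016, Corollary 5).

**Proposition 3.** *Run (2) with $\lambda\ge1$ and $0<\epsilon\le1$ on any graph of maximum degree at most four. Then $R_r(0)\ge c\,(7\lambda r)^{-2r}$ for all $r\ge1$.*

*Proof.* Given in Appendix A.7. ∎

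If $\lambda$ is at most a power of $\log n$, a polynomially small risk therefore requires $\Omega(\log n/\log\log n)$ iterations, even for a blank image.

## 5 Conclusion

We have determined the worst-case risk of every MM iterate for the standard FLSA, up to universal constants. Started at the data, the algorithm becomes minimax after $\log_{4/3}\log n+O(1)$ iterations. With the cyclic reduction solvers discussed by Yu et al. (2013), this takes $O(\log n\log\log n)$ parallel arithmetic steps. We claim no gain over exact sequential solvers, which run in linear time on a chain.

We do not know whether the factor $1+\min(r,r^*)$ in Theorem 1(ii) is needed, or whether Propositions 2 and 3 are sharp. General design matrices and an additional lasso penalty are outside our analysis, which relies on the maximum principle in Proposition 1.

## A Proofs

### A.1 Proof of Proposition 1

For part (i), $L$ is tridiagonal, with diagonal entries $2$ and adjacent entries $-1$. Thus $L+W$ and its principal submatrices are strictly diagonally dominant with nonpositive off-diagonal entries, and have nonnegative inverses. Applying $G$ to $W\mathbf1\le(L+W)\mathbf1$ gives $P\mathbf1\le\mathbf1$. The Woodbury identity gives $I-A=D^TGD$, so $DA=(I-LG)D=WGD=P^TD$.

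Part (ii) follows from (i) and the identities
$$AD^Tv=D^TPv,\qquad DAD^Tv=W(I-P)v,\qquad (I-A)x=\lambda D^TP(Dx/\eta).$$

For part (iii), let $v$ be the $j$th column of $G$, so that $v_j=G_{jj}=v^TLv+v^TWv$. Put $w=\sum_{i\in J}\eta_i/\lambda$. Some $i\in J$ satisfies $v_i^2\le v^TWv/w$, and $(v_j-v_i)^2\le|J|\,v^TLv$. The Cauchy–Schwarz inequality now gives $G_{jj}^2\le(|J|+1/w)G_{jj}$.

For part (iv), the first bound follows from (iii) with $|J|=\min(\lceil\lambda^2\rceil,n-1)$, which lies in $[\lambda^2/2,2\lambda^2]$.

Next, let $\psi_i=e^{t(i-a)}$ with $|t|\le\alpha$. Since $W_{ii}\ge\lambda^{-4}=4\alpha^2$,
$$L\psi\ge(2-2\cosh t)\psi\ge-2\alpha^2\psi\ge-\tfrac12W\psi .$$
Hence $(L+W)\psi\ge\frac12W\psi$, and so $P\psi\le2\psi$. The vector $\omega$ is the minimum of two such exponentials, and $\omega^{-1/4}$ is the maximum of two. This proves the last two bounds.

Finally, put $x_i=G_{jj}e^{-\alpha(i-j)}-G_{ij}$. Then $x_j=0$, and $((L+W)x)_i\ge0$ for $i>j$. Inverting the principal submatrix on $\{i>j\}$ shows that $x_i\ge0$ there. The case $i<j$ is symmetric. ∎

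### A.2 Proof of Lemma 1

Enlarging the probability space if necessary, write $\xi_i=B(i)-B(i-1)$ for a standard Brownian motion $B$. Cut $[0,n]$ into $\lceil n/\mu^2\rceil$ cells of equal length $h\in[\mu^2/2,\mu^2]$.

For a cell $[s,s+h]$, let $H$ be the $1/4$-Hölder seminorm of $t\mapsto B(s+ht)/\sqrt h$ on $[0,1]$. Its law does not depend on the cell or on $h$, and all its moments are finite. Divide the cell into $m=\lceil(4H)^4\rceil$ equal pieces, and let $\tilde B$ interpolate $B$ linearly on each piece.

The oscillation of $B$ on a piece is at most $\sqrt h\,Hm^{-1/4}\le\mu/4$. Thus $|B-\tilde B|\le\mu/4$ and $|\tilde B'|\le m/\mu$ on the cell. The restriction of $\tilde B'$ to the cell, extended by zero, has variation at most $2m^2/\mu$.

Set $g_i=\tilde B(i)-\tilde B(i-1)$ and $k=\xi-g$. The partial sums of $k$ are $B(j)-\tilde B(j)$, and the last one is zero. Hence $k\in(\mu/4)K$. Also
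$$\|g\|_2^2\le\int_0^n(\tilde B')^2\le\sum_{\text{cells}}m^2,$$
which proves the first estimate.

For an interval $J$ of edges,
$$\sum_{j\in J}|Dg|_j\le\int_0^1\sum_{j\in J}|\tilde B'(j+t)-\tilde B'(j-1+t)|\,dt .$$
The right side is at most the variation of $\tilde B'$ over an interval of length $|J|+1$, which meets at most $C(1+|J|/\mu^2)$ cells. By Minkowski's inequality, the left side has $L^4$ norm at most $C(|J|+\mu^2)/\mu^3$.

Taking $J$ to be the set of all edges proves the second estimate. For the third, sum over consecutive intervals of length at most $\lceil\lambda^2\rceil$, all but the last having that length. The maxima of $\omega^{1/4}$ on these intervals have a bounded sum. ∎

### A.3 Proof of Lemma 2

Apply Lemma 1 with $\mu=\mu_{r+1}$. Since $\mu_{r+1}/\lambda=(\mu_r/\mu_{r+1})^3$, Proposition 1 gives
$$\eta^{(r+1)}\le\epsilon+P_r^T(|D\theta|+|Dg|)+\tfrac12(\mu_r/\mu_{r+1})^3\eta^{(r)}.\tag{9}$$
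Let $t_r=\mathbb E\sum_j\eta^{(r)}_j$. Using $P_r\mathbf1\le\mathbf1$ and $\epsilon\le\mu_{r+1}^{-3}$, we obtain, for a universal $C_0$,
$$t_0\le\mathrm{TV}(\theta)+C_0n,\qquad t_{r+1}\le\mathrm{TV}(\theta)+C_0n\mu_{r+1}^{-3}+\tfrac12(\mu_r/\mu_{r+1})^3t_r .$$
Since $\mu_r\le\mu_{r+1}$, induction gives $t_r\le2\mathrm{TV}(\theta)+2C_0n\mu_r^{-3}$.

For the weighted bound, multiply (9) by $\omega$ before summing, and use $P_r\omega\le2\omega$ and the last estimate of Lemma 1. The same recursion results, with $2\sum_j\omega_j|D\theta|_j$ in place of $\mathrm{TV}(\theta)$ and $\lambda^2$ in place of $n$. ∎

### A.4 Proof of Lemma 3

Write $I=\{i_0+1,\dots,i_0+11h\}$, and split it into eleven consecutive *windows* of length $h$. Let $\mathcal F_I$ be the event
$$\Big|h^{-1/2}\sum_{i=1}^j\xi_{i_0+i}-25(j/h)^2\Big|\le\frac12\qquad\text{for }0\le j\le11h .$$
By Brownian scaling, its probability is at least
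$$p_0=\Pr\Big(\sup_{0\le t\le11}|B(t)-25t^2|\le\tfrac12\Big),$$
which is positive because Wiener measure has full support. For $r\ge1$, call a window *heavy* if the sum of $\eta^{(r-1)}$ over its interior edges is at least $\lambda/h$.

We first show that (6) holds on $\mathcal F_I$ whenever $r=0$ or all eleven windows are heavy. Suppose instead that $\sum_{i\in I}(\beta_i^{(r)}-t)^2<1/11$ for some $t$.

Within $I$, the partial sums of $\beta_i^{(r)}-t$ are then at most $\sqrt h$ in modulus. Those of $\theta_i-\theta_{i_0+1}$ are at most $\sqrt h/2$. Hence $S_j=\sum_{i\le j}(\beta_i^{(r)}-y_i)$ satisfies
$$|h^{-1/2}S_{i_0+j}-\Gamma(j/h)|\le2\qquad(0\le j\le11h)$$
for a quadratic polynomial $\Gamma$ with leading coefficient $-25$.

The set $\{|\Gamma|<3\}$ consists of at most two intervals, each of length at most $2\sqrt6/5<1$. It therefore misses one of $[0,3]$, $[4,7]$ and $[8,11]$. On the corresponding three windows, $S$ has constant sign and $|S|\ge\sqrt h$.

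For $r=0$ this is impossible, because $S=0$. For $r\ge1$, (4) gives $(D\beta^{(r)})_j=\eta_j^{(r-1)}S_j/\lambda$. Thus $\beta^{(r)}$ is monotone on the three windows, and changes by at least $h^{-1/2}$ within the middle one. Pairing the vertices of the two outer windows gives $\sum_{i\in I}(\beta_i^{(r)}-t)^2\ge1/2$, a contradiction.

In case (b), every window is heavy because $(h-1)\epsilon\ge h\epsilon/2\ge\lambda/h$. We take $\mathcal E_I=\mathcal F_I$.

In case (a), we construct $\mathcal E_I$ with probability at least $p_0/2$ by induction on $r$. For $r=0$, take $\mathcal F_I$. For $r\ge1$, each window contains $m=\lfloor h_r/(11h_{r-1})\rfloor$ disjoint intervals $I'$ of length $11h_{r-1}$. They satisfy the hypotheses at step $r-1$, since $\Lambda_{r-1}\ge\Lambda_r$ and $h_{r-1}\le h_r$. Their events $\mathcal E_{I'}$ are independent.

We have $h_r/h_{r-1}\ge\Lambda_{r-1}^{1/2}/2$ for every $\kappa\ge1$. Choosing $\Lambda_*$ large therefore makes $m$ large, and $m\ge h_r/(22h_{r-1})$. By Chebyshev's inequality, with probability at least $1-p_0/22$, at least $p_0m/4$ of the events in a given window occur. In that case, by (6), the window has total weight at least
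$$\frac{p_0m}{44\sqrt{h_{r-1}}}\ge\frac{p_0}{968\,h_r}\cdot\frac{h_r^2}{h_{r-1}^{3/2}}\ge\frac{p_0\sqrt\kappa}{968\cdot2^{3/2}}\cdot\frac{\lambda}{h_r},$$
where we used $\mu_r^4=\lambda\mu_{r-1}^3$. For a large universal $\kappa$, the window is heavy.

Let $\mathcal E_I$ be the intersection of $\mathcal F_I$ with these eleven counting events. It depends only on the noise in $I$, implies (6), and has probability at least $p_0-11p_0/22=p_0/2$. ∎

### A.5 Proof of Lemma 4

The function $t\mapsto p_\epsilon(\sqrt t)$ is concave, with derivative $1/\{2(\sqrt t+\epsilon)\}$. Hence
$$p_\epsilon(z')-p_\epsilon(z)\le\frac{z'^2-z^2}{2(|z|+\epsilon)}\le\frac{z'(z'-z)}{|z|+\epsilon}.\tag{10}$$
The first inequality is the majorization of Hunter and Li (2005), and implies that $f_\epsilon(\beta^{(r)})$ is nonincreasing. Since $0\le p_\epsilon(z)\le|z|$, for $r>r^*$ we get
$$\Phi_r\le\Phi_{r^*}+\lambda\mathrm{TV}(\beta^{(r^*)}).$$
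By Lemma 2 and $\mu_{r^*}\ge\lambda/2$, the last term has expectation at most $Cn\Delta$. It thus suffices to prove both parts for $r\le r^*$.

**Part (ii).** Apply Lemma 1 with $\mu=\lambda$, and put $\phi=\theta+g$. With $A_{-1}=I$, define
$$q_s=(I-A_s)\phi,\qquad\tau_s=\langle\phi,q_s\rangle.$$
The symmetric matrix $I-A_s$ has spectrum in $[0,1]$, so $\|q_s\|_2^2\le\tau_s$.

For $s\ge0$ we have $\phi=q_{s-1}+\beta^{(s)}-A_{s-1}k$. Proposition 1(ii) therefore gives $q_s\in(I-A_s)q_{s-1}+2\lambda K$. Taking the inner product with $\phi$,
$$\tau_s\le\langle q_s,q_{s-1}\rangle+2\lambda\mathrm{TV}(\phi)\le\tfrac12(\tau_s+\tau_{s-1})+2\lambda\mathrm{TV}(\phi).$$
Since $\tau_{-1}=0$, we obtain $\tau_{r-1}\le4r\lambda\mathrm{TV}(\phi)$.

By (4), $\langle y-\beta^{(r)},\beta^{(r)}\rangle\ge0$. Convexity of the squared norm then gives
$$\tfrac12\|y-\beta^{(r)}\|_2^2-\tfrac12\|y-\phi\|_2^2\le\langle y-\beta^{(r)},\phi\rangle=\tau_{r-1}+\langle(I-A_{r-1})k,\phi\rangle\le(4r+1)\lambda\mathrm{TV}(\phi).$$
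Finally, $\|y-\phi\|_2^2=\|k\|_2^2\le\|\xi\|_2^2+\lambda\mathrm{TV}(g)$ and $\mathbb E\,\mathrm{TV}(g)\le Cn\lambda^{-3}$. This proves (ii).

**Part (i).** Now $\epsilon=\lambda^{-3}$, so Proposition 1(iv) applies at every step. We need three claims.

**Claim 1.** *Let $V_j=\sum_{|i-j|\le\lambda^2}|D\theta|_i$. Then $\mathbb E(G_r)_{jj}\le C\lambda^2(1+\lambda V_j)/\Lambda_r$.*

*Proof.* Put $C_1=\max(\Lambda_*,22\sqrt{2\kappa})$. If $\Lambda_r\le C_1(1+\lambda V_j)$, use $(G_r)_{jj}\le4\lambda^2$. Otherwise $\Lambda_r\ge\Lambda_*$ and $V_j\le1/(22\sqrt{h_r})$.

One side of edge $j$ contains at least $\lambda^2/2$ vertices. On that side, starting at the edge, place $m=\lfloor\lambda^2/(22h_r)\rfloor$ consecutive intervals of length $11h_r$. Lemma 3(a) applies to each of them, and their events are independent.

If the first event to occur is the $T$th, then (6) and Proposition 1(iii) give
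$$(G_r)_{jj}\le11h_rT+11\lambda\sqrt{h_r}.$$
The index $T$ has geometric tails. The probability that no event occurs is at most $(1-c)^m\le C/\Lambda_r$, since $m\ge\lfloor\Lambda_r^2/(44\kappa)\rfloor$. Thus
$$\mathbb E(G_r)_{jj}\le C(\mu_r^2+\lambda\mu_r+\lambda^2/\Lambda_r)\le C\lambda^2/\Lambda_r.\qquad∎$$

Fix $a$, and define
$$M=1+\lambda\sum_j\omega_j^{1/8}|D\theta|_j,\qquad r_a=\min\{r\ge0:\Lambda_r^3\le8M\},\qquad N_r=1+\max_j\omega_j^{1/4}|u_j^{(r)}|.$$
The switching time $r_a$ is deterministic, and $r_a\le r^*$.

**Claim 2.** *We have $N_{r+1}\le5N_r$ for all $r$, and $\mathbb EN_r^2\le C$ for $r\le r_a$.*

*Proof.* By (5) and Proposition 1, $|u^{(r+1)}|\le1+5(N_r-1)\omega^{-1/4}$. This proves the first assertion.

For the second, apply Lemma 1 with $\mu=\lambda$. Since $G_sDD^T=I-P_s$, we have $|G_sDk|\le\lambda/2$. Proposition 1(iv) gives $\omega_i^{1/4}(G_s)_{ij}\le\omega_j^{1/4}(G_s)_{jj}$ and $(G_s)_{jj}\le4\lambda^2$. Consequently, for every $s$,
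$$1+\max_i\omega_i^{1/4}\lambda^{-1}|G_sD\xi|_i\le Q:=2+4\lambda\sum_j\omega_j^{1/4}|Dg|_j,\qquad\mathbb EQ^4\le C.\tag{11}$$
By (4), $N_{s+1}\le Q+Z_s$, where
$$Z_s=\lambda^{-1}\sum_j\omega_j^{1/4}(G_s)_{jj}|D\theta|_j .$$
Since $1+\lambda V_j\le CM\omega_j^{-1/8}$, Claim 1 gives $\mathbb EZ_s\le CM^2/\Lambda_s$.

We have $N_0=1$, so let $1\le r\le r_a$. Then $\Lambda_{r-1}>2$ and $M^2\le\Lambda_{r-1}^6$. For $0\le\ell<r$, Markov's inequality gives
$$\Pr(Z_{r-1-\ell}>1)\le\min\big\{1,C\Lambda_{r-1}^{6-(4/3)^\ell}\big\}\le C\,2^{-(4/3)^\ell}.$$
Let $T$ be the least such $\ell$ with $Z_{r-1-\ell}\le1$, and put $T=r$ if there is none. The last display shows that $\mathbb E5^{4T}\le C$. Moreover,
$$N_r\le5^TN_{r-T}\le5^T(Q+1).$$
The Cauchy–Schwarz inequality and (11) complete the proof. ∎

The last claim is a weighted energy estimate of Caccioppoli type.

**Claim 3.** *For all $r\ge0$ and $\gamma\in\mathbb R^n$,*
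$$\frac12\sum_i\omega_i\big\{(y_i-\beta_i^{(r)})^2-(y_i-\gamma_i)^2\big\}\le\lambda\sum_j\omega_ju_j^{(r)}(D\gamma-D\beta^{(r)})_j+CN_r^2 .$$

*Proof.* Write $d=\beta^{(r)}-\gamma$ and $u=u^{(r)}$. By (4), the left side equals
$$-\lambda\sum_ju_j\big\{\omega_j(Dd)_j+(\omega_{j+1}-\omega_j)d_{j+1}\big\}-\frac12\sum_i\omega_id_i^2 .$$
We have $|\omega_{j+1}-\omega_j|\le2\alpha\omega_{j+1}$ and
$$2\alpha\lambda|u_jd_{j+1}|-\tfrac12d_{j+1}^2\le u_j^2/(2\lambda^2).$$
The terms that do not contain $Dd$ therefore sum to at most $C\lambda^{-2}N_r^2\sum_j\omega_j^{1/2}\le CN_r^2$. ∎

We now show that the localized quantity
$$\Phi_r^a=\frac12\sum_i\omega_i\{(y_i-\beta_i^{(r)})^2-\xi_i^2\}$$
satisfies $\mathbb E\Phi_r^a\le CM$ for all $r\le r^*$.

For $r\le r_a$, apply Claim 3 with $\gamma=\theta$. Since $u_j^{(r)}(D\beta^{(r)})_j\ge0$, we get $\Phi_r^a\le MN_r+CN_r^2$. Claim 2 gives the desired bound.

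For $r_a<r\le r^*$, apply Claim 3 at step $s$ with $\gamma=\beta^{(s-1)}$. By (10), the quantity
$$\Phi_s^a+\lambda\sum_j\omega_jp_\epsilon\big((D\beta^{(s)})_j\big)$$
exceeds its value at step $s-1$ by at most $CN_s^2$. Summing over $r_a<s\le r$ and using Claim 2,
$$\Phi_r^a\le\Phi_{r_a}^a+\lambda\sum_j\omega_j\eta_j^{(r_a)}+C\,25^{r^*-r_a}N_{r_a}^2 .$$
The first term has already been bounded. By Lemma 2, the second has expectation at most $C(M+\Lambda_{r_a}^3)\le CM$. For the third, $\Lambda_{r^*-1}>2$ implies
$$8M\ge\Lambda_{r_a}^3>8^{(4/3)^{r^*-1-r_a}},$$
so $25^{r^*-r_a}\le CM$. Thus $\mathbb E\Phi_r^a\le CM$ in this case too.

It remains to average over $a$. Put $\pi_a=\tanh(\alpha/2)$ for $1<a<n$, and $\pi_1=\pi_n=1/(1+e^{-\alpha})$. Summing geometric series gives, for $1\le i\le n$,
$$\sum_a\pi_ae^{-\alpha|i-a|}=1,\qquad\sum_a\pi_ae^{-\alpha|i-a|/8}\le C,\qquad\sum_a\pi_a\le\frac{3n}{\lambda^2}.$$
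Writing $M_a$ for the value of $M$ at $a$, we conclude that
$$\mathbb E\Phi_r=\sum_a\pi_a\mathbb E\Phi_r^a\le C\sum_a\pi_aM_a\le C\{n\lambda^{-2}+\lambda\mathrm{TV}(\theta)\}=Cn\Delta.\qquad∎$$

### A.6 Proof of Proposition 2

Let $U=c_0\lambda^{2/(r+1)}$, where $c_0\le1/2$ is a universal constant chosen below. We must prove a lower bound of order $U\lambda^{-2}$. If $U<1$, this follows from (7). Otherwise take $\theta=\theta^b$ with $a=b=\lfloor U\lambda\rfloor\le\lambda^2/2$.

The first identity in (4) and the bound (11) hold for any initial value. Since $\theta\in(b/4)K$, they give
$$|u_j^{(s+1)}|\le U/2+2Q\qquad(j<2b,\ s\ge0).$$
With probability at least $1/2$, $Q$ is below a universal constant. On this event, for a universal $C_2\ge1$,
$$\eta_j^{(s+1)}=\epsilon+\eta_j^{(s)}|u_j^{(s+1)}|\le C_2U\eta_j^{(s)}\qquad(j<2b,\ s\ge0).$$
Since $\eta^{(0)}=\lambda^{-3}$, it follows that
$$\sum_{j<2b}|D\beta^{(r)}|_j\le2b\lambda^{-3}(C_2U)^r\le2(C_2c_0)^{r+1}\le\frac14$$
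when $c_0=1/(3C_2)$. By (8), $R_r(\theta)\ge b/(64n)\ge cU\lambda^{-2}$. ∎

### A.7 Proof of Proposition 3

The argument adapts the monotonicity idea behind Lawson's (1961) algorithm. We work on the event $\|y\|_2^2\ge n/2$, which has probability at least $c$. Put
$$e_s=\langle y,\beta^{(s)}\rangle,\qquad\nu_s=\mathrm{TV}(\beta^{(s)})/e_s.$$
Then $\nu_0\le4\|y\|_1/\|y\|_2^2\le6$. By (2),
$$e_{s+1}=\max_\beta\Big\{2\langle y,\beta\rangle-\|\beta\|_2^2-\lambda\sum_j\frac{(D\beta)_j^2}{\eta_j^{(s)}}\Big\}=\|\beta^{(s+1)}\|_2^2+\lambda\sum_j\frac{(D\beta^{(s+1)})_j^2}{\eta_j^{(s)}}.\tag{12}$$
In particular, $\|\beta^{(s)}\|_2^2\le e_s$ for all $s$.

Restrict the maximum in (12) first to multiples of $\beta^{(s)}$, and then to multiples of $y$. Using $\|Dy\|_2^2\le8\|y\|_2^2$, we obtain
$$e_{s+1}\ge\frac{e_s}{1+\lambda\nu_s},\qquad e_{s+1}\ge\frac{\|y\|_2^2}{1+8\lambda/\epsilon}\ge\frac{n\epsilon}{18\lambda}.\tag{13}$$
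There are at most $2n$ edges, so (12) and the Cauchy–Schwarz inequality give
$$\lambda\,\mathrm{TV}(\beta^{(s+1)})^2\le e_{s+1}\{\mathrm{TV}(\beta^{(s)})+2n\epsilon\}.$$
Dividing by $\lambda e_{s+1}^2$ and using (13),
$$\nu_{s+1}^2\le\nu_s^2+\nu_s/\lambda+36\le(\nu_s+6)^2.$$
Thus $\nu_s\le6(s+1)$, and (13) yields $e_r\ge(7\lambda r)^{-r}\|y\|_2^2$. Therefore
$$\|\beta^{(r)}\|_2^2\ge\frac{e_r^2}{\|y\|_2^2}\ge\frac n2\,(7\lambda r)^{-2r}.\qquad∎$$
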